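# Dominance at equilibrium: Admissible strategies versus maximal chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In games on finite graphs with quantitative payoffs, a dominated strategy need not lie below an admissible one. Basset, Jecker, Pauly, Raskin and Van den Bogaard proposed maximal chains of strategies as a substitute. We ask whether players who all follow maximal chains can be in Nash equilibrium. In two-player zero-sum generalised safety/reachability games they can. We give a non-zero-sum such game, with eight vertices, in which they cannot.

We then show how much of dominance is compatible with equilibrium. Every multiplayer turn-based game with finite-valued Borel payoffs has a pure Nash equilibrium in which no strategy is dominated by an admissible strategy. In particular, every game with Boolean Borel objectives has a Nash equilibrium in admissible strategies. For finite-valued $\omega$-regular payoffs, finite memory suffices.

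## 1 Introduction

When the components of a reactive system pursue their own objectives, synthesis becomes a question about multiplayer games on graphs, and one has to say what rational play is. Two answers are in common use. In a *Nash equilibrium*, every player responds optimally to the actual strategies of the others. *Admissibility* asks a player to avoid any strategy that is dominated, meaning that another one is never worse and sometimes better. In finite games both demands can be met at once, at least with mixed strategies [16].

On graphs, the standard construction of equilibria disregards dominance. It has all players punish a deviator, whatever this costs them. Improving the punishments afterwards may make the deviation profitable.

There is also a difficulty with admissibility itself. Berwanger [2] showed that, for Boolean objectives, every dominated strategy is dominated by an admissible one. With three payoff values this is false. Basset et al. [1] recovered the property by passing from strategies to increasing chains: every finite-memory strategy is below a maximal chain of finite-memory strategies. Their analysis concerns one player at a time. We ask what happens when maximal chains play against each other.

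**Our contributions.** Chains restore equilibria in two-player zero-sum generalised safety/reachability games, where admissible strategies may have none (Observation 5). Without the zero-sum assumption they do not, even under a permissive definition of equilibrium (Theorem 6).

Our main result is positive and covers all turn-based games with finite-valued Borel payoffs (Theorem 8). There is always a Nash equilibrium in which each strategy is either admissible or below no admissible strategy. Moreover, all histories witnessing non-admissibility can be pushed beyond any prescribed length. Hence Berwanger's property implies the existence of an equilibrium in admissible strategies (Corollary 18), while its analogue for chains does not imply the existence of an equilibrium of maximal chains. To our knowledge, Corollary 18 is new even for two players with parity objectives. We also obtain finite-memory equilibria for $\omega$-regular payoffs, and $\varepsilon$-equilibria for mean payoffs (Corollaries 19 and 20).

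**Related work.** Nash equilibria exist for finite-valued Borel payoffs by an argument of Mertens and Neyman [14], extended by Le Roux [12]. Theorem 8 strengthens this existence result. It keeps their plan of raising the players' guarantees along a play and deterring deviations by threats.

We use the description of admissibility by values due to Brenguier, Pérez, Raskin and Sankur [3]. Outcomes of admissible strategies in Boolean games are studied in [5]. Assume-admissible synthesis [4] yields admissible profiles in which everybody wins, but these need not exist. In infinite normal-form games, even with compact action sets and continuous payoffs, all equilibria may use dominated strategies [17]. See [11] for a recent approach through finitely additive mixing.

Our threat values resemble the negotiation function of Brice, Raskin and Van den Bogaard [6]. Here, however, each punishing player needs only some favourable outcome to remain possible, much as in obliging games [7]. The auxiliary game in Lemma 15 has the shape of one used by Flesch and Predtetchinski [9], and our way of extracting moves from it imitates the classical analysis of the perfect set game [10, §21].

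## 2 Background

### 2.1 Games on finite graphs

**Outcomes and histories.** A game consists of a finite set $P$ of players, a finite graph without dead ends whose vertices are partitioned among them, an initial vertex $v_0$, and real-valued payoff functions $p_i$ on *outcomes*, the infinite paths from $v_0$. A *history* is a non-empty finite prefix of an outcome. It *belongs* to the owner of its last vertex, and its *children* are its one-step extensions. Every history counts as an extension of itself.

A game is *finite-valued Borel* if each $p_i$ takes finitely many values, each on a Borel set. **All games are finite-valued Borel, except in Corollary 20.** In a *generalised safety/reachability game*, some vertices are absorbing leaves labelled by integer payoff vectors, and outcomes avoiding the leaves give everybody $0$.

**Strategies and values.** Strategies are pure. A profile is a *Nash equilibrium* if no player gains by changing strategy alone. An extension of $h$ is *compatible* with a strategy $\sigma$ *from $h$* if it follows $\sigma$ from $h$ onwards. We omit "from $h$" when $h=v_0$.

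For a strategy $\sigma$ of Player $i$, let $\mathrm{aVal}_i(h,\sigma)$ and $\mathrm{cVal}_i(h,\sigma)$ be the least and the greatest value of $p_i$ on the outcomes compatible with $\sigma$ from $h$. Their maxima over $\sigma$ are $\mathrm{aVal}_i(h)$ and $\mathrm{cVal}_i(h)$. We call $\sigma$ *optimal at $h$* if $\mathrm{aVal}_i(h,\sigma)=\mathrm{aVal}_i(h)$. The maximum of $\mathrm{cVal}_i(h,\sigma)$ over the strategies optimal at $h$ is $\mathrm{acVal}_i(h)$. A move of another player never decreases $\mathrm{aVal}_i$. We drop the index when the player is clear.

**Dominance relation.** We write $\sigma\preceq\sigma'$ if $p_i(\sigma,\tau)\le p_i(\sigma',\tau)$ for every profile $\tau$ of the other players. If also $\sigma'\not\preceq\sigma$, then $\sigma$ is *dominated* by $\sigma'$, written $\sigma\prec\sigma'$. Undominated strategies are *admissible*. Starting the play at $h$ gives the notion *admissible from $h$*.

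The next two lemmas come from [3] and [1]. We include proofs for our setting. They apply equally from any history.

**Lemma 1.** *We have $\sigma\preceq\sigma'$ if and only if $\mathrm{cVal}(h,\sigma)\le\mathrm{aVal}(h,\sigma')$ at every history $h$ compatible with both strategies at which they choose different moves.*

*Proof.* Against a fixed $\tau$, the two outcomes either coincide or part at such an $h$. Conversely, an outcome of $\sigma$ and an outcome of $\sigma'$ through such an $h$ continue in disjoint subtrees, so a single $\tau$ produces both. ∎

A *witness* (of non-admissibility) for $\sigma$ is a history $h$ compatible with $\sigma$ such that
$$\mathrm{cVal}(h,\sigma)\le\mathrm{aVal}(h)\quad\text{and}\quad\mathrm{aVal}(h,\sigma)<\mathrm{acVal}(h).$$

**Lemma 2.** *A strategy is admissible if and only if it has no witness. More precisely, if $\sigma\prec\sigma'$, then $\sigma$ has a witness $h$ that is compatible with $\sigma'$ and satisfies $\mathrm{cVal}(h,\sigma)\le\mathrm{aVal}(h,\sigma')$.*

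*Proof.* At a witness $h$, switch to a strategy with values $\mathrm{aVal}(h)$ and $\mathrm{acVal}(h)$. This lowers no payoff. If it raised none, we would have $\mathrm{aVal}(h,\sigma)=\mathrm{aVal}(h)\ge\mathrm{cVal}(h,\sigma)=\mathrm{acVal}(h)$, a contradiction.

If $\sigma\prec\sigma'$, Lemma 1 gives a history $h$ compatible with both such that $\mathrm{cVal}(h,\sigma)\le\mathrm{aVal}(h,\sigma')$ and $\mathrm{aVal}(h,\sigma)<\mathrm{cVal}(h,\sigma')$. If $\sigma$ is not optimal at $h$, then $h$ is a witness. If it is, then so is $\sigma'$. Hence $\mathrm{cVal}(h,\sigma')\le\mathrm{acVal}(h)$, and $h$ is again a witness. ∎

**Chains.** Following [1], a *chain* is a non-empty, $\prec$-increasing, ordinal-indexed family of strategies. We write $C\sqsubseteq D$ if every member of $C$ is $\preceq$ some member of $D$, and treat single strategies as chains. A chain $C$ is *maximal* if $C\sqsubseteq D$ implies $D\sqsubseteq C$. Maximality can be taken among all strategies or among finite-memory strategies.

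**Example 3** (the *Help-me?* game [1, 3]). At $v_0$, Player 1 can quit with payoff $1$ or move to $v_1$. There, Player 2 can end the game with payoff $2$ for her, or return to $v_0$. Let $s_k$ move to $v_1$ exactly $k$ times and then quit. Then $s_0\prec s_1\prec\cdots$ is a maximal chain. The only admissible strategy is never to quit, which risks payoff $0$.

### 2.2 Trees and determinacy

A *tree with root $h$* is a set of extensions of $h$, called nodes, that contains $h$ and every history between $h$ and a node. An *exit* is a child of a node that is not itself a node. A *branch* is an outcome through $h$ that never leaves the tree. The tree is *pruned* if every node has a child in it. A *cone* consists of all nodes extending a given node.

A set is *dense* in a pruned tree if every node extends to a node in the set. We use two elementary facts about finitely many sets of nodes:

- There is a cone in which each set is either dense or absent.
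- If all the sets are dense, some branch meets each of them infinitely often.

We also use Martin's theorem ([13], in the form [10, Theorem 20.5]). It states that a two-player win/lose game of perfect information with moves from an arbitrary set $X$ is determined, provided its winning condition is Borel in $X^\omega$, with $X$ discrete.

## 3 Equilibria of chains

### 3.1 Zero-sum games

Every finite-memory strategy is the first member of some maximal chain of finite-memory strategies. Mere membership in maximal chains is therefore no restriction, and equilibria should be required to occur arbitrarily high in the chains.

**Definition 4.** A tuple $(C_i)_{i\in P}$ is an *equilibrium of chains* if, for every choice of members $\sigma_i$ of the $C_i$, there is a Nash equilibrium $(\sigma_i')_{i\in P}$ with $\sigma_i\preceq\sigma_i'\sqsubseteq C_i$ for all $i$.

This asks for little. For chains $(\sigma_i^n)_{n\in\mathbb N}$, it suffices that $(\sigma_i^n)_{i\in P}$ be a Nash equilibrium for infinitely many $n$. The players may also climb their chains at different speeds.

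If we put $p_2=-p_1$ in Example 3, every equilibrium must guarantee Player 1 the payoff $1$, so none is in admissible strategies. Chains repair this.

**Observation 5.** *Every two-player zero-sum generalised safety/reachability game has an equilibrium of maximal chains of finite-memory strategies.*

*Proof.* Each condition $p_i\ge x$ is a reachability or a safety condition. So the game is determined, and each player has a memoryless strategy optimal at $v_0$. By [1], this strategy lies below a maximal chain of finite-memory strategies. Every strategy above an optimal one is optimal, and any two optimal strategies form a Nash equilibrium. ∎

### 3.2 A game without an equilibrium of maximal chains

**Theorem 6.** *There is a two-player generalised safety/reachability game with eight vertices that has no equilibrium of maximal chains. This holds both among all strategies and among finite-memory strategies.*

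*Proof.* The game is given by the following table, where each pair denotes a leaf with those payoffs.

| Vertex | Owner | Successors |
|---|---|---|
| $v_0$ | Player 1 | $v_1$, or $(1,0)$ (*quit*) |
| $v_1$ | Player 2 | $v_0$, or $v_2$ (*help*) |
| $v_2$ | Player 1 | $(2,1)$ (*safe*), or $v_3$ (*risky*) |
| $v_3$ | Player 2 | $(3,-1)$, or $(0,-2)$ |

Round $m\ge1$ starts at the $m$-th visit to $v_0$. We identify strategies that have the same compatible outcomes.

*Player 2* either never helps, or helps in some round $m$ and has a choice at $v_3$. Helping can give him $1$ and can give him a negative payoff, whereas returning to $v_0$ can give him $0$. By Lemma 1, strategies with different helping times are incomparable. Let $\tau_m$ help in round $m$ and choose $(3,-1)$, and let $\tau_\infty$ never help. Each maximal chain has one of these strategies as its greatest member.

*Player 1*'s strategies are the finite or infinite words $w$ over $\{\mathsf s,\mathsf r\}$. She moves to $v_1$ in the first $|w|$ rounds and then quits. The $m$-th letter says whether she answers help in round $m$ by the safe or the risky move.

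The safe move yields $2$, while the risky one can yield $0$ or $3$. So two words that differ at some position are incomparable. If $w$ is a proper prefix of $w'$, the two strategies part only where $w$ quits with payoff $1$. From there $w'$ can yield at least $2$. It guarantees $1$ exactly when it is finite and has no further letter $\mathsf r$. Thus
$$w\prec w'\iff w\text{ is finite and }w'=w\,\mathsf s^n\text{ for some }1\le n<\infty.$$
A maximal chain is therefore a single infinite word, or an infinite subchain of some $(w\,\mathsf s^n)_{n\in\mathbb N}$. All finite words and all $\tau_m$ have finite memory, so these descriptions apply to both notions of maximality.

Now suppose that $(w,\tau_m)$ is a Nash equilibrium. If $m$ is finite, Player 1 can obtain $3$, so she does. Player 2 then receives $-1$ and prefers $\tau_\infty$. Hence $m=\infty$. The word $w$ must be finite, or Player 1 would gain by quitting. It contains no $\mathsf s$, or Player 2 would gain by helping in that round. So $w=\mathsf r^k$ for some $k\in\mathbb N$.

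Every maximal chain of Player 1 has a member that is infinite or contains $\mathsf s$. No such member lies below any $\mathsf r^k$. ∎

The profiles $(\mathsf r^k,\tau_\infty)$ are indeed equilibria, and the only witness for $\mathsf r^k$ is $(v_0v_1)^kv_0$. Player 1 can thus be as patient as we like, but the strategies $\mathsf r^k$ are pairwise incomparable. To dominate quitting she must switch to safe answers, and safe answers upset the equilibrium.

**Remark 7.** Drawing the maximal chains independently at random does not help. Evaluate $(w\,\mathsf s^n)_n$ against $\tau_m$ by its payoffs for large $n$, and consider an equilibrium in countably additive mixtures. Deviations to $(\mathsf r^k\mathsf s^n)_n$ with large $k$ show that Player 1 must almost surely obtain $3$ when $m<\infty$, and $1$ when $m=\infty$. Player 2 therefore plays $\tau_\infty$ almost surely, and Player 1 almost surely draws a chain of finite words. But then the payoff of $\tau_m$ to Player 2 tends to $1$ as $m\to\infty$, while he receives $0$.

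## 4 Equilibria and admissible strategies

Call a history $h$ *critical* for a player if none of her strategies is both optimal at $h$ and admissible from $h$. The initial vertex of the *Help-me?* game is an example. We show that equilibrium never requires a player to depart from admissibility anywhere else.

**Theorem 8.** *For every finite-valued Borel game and every $n\in\mathbb N$, there is a Nash equilibrium $(\sigma_i)_{i\in P}$ such that, for every player $i$:*

1. *$\sigma_i$ is not dominated by any admissible strategy;*
2. *every witness $h$ for $\sigma_i$ is critical for $i$ and has length greater than $n$, and $\sigma_i$ is optimal at $h$.*

One might try to run the argument of Mertens and Neyman in the game restricted to admissible strategies. However, that game need not be determined, even for reachability objectives.

**Example 9.** Player 2 owns the initial vertex $a$, with successors $a$ and $b$. Player 1 owns $b$, with successors $a$ and $c$. At $c$, Player 2 chooses between the leaves $(1,0)$ and $(0,1)$. Every admissible strategy of Player 1 allows $c$ to be reached, so Player 2 has a winning reply to it. Yet no single strategy $\tau$ wins against all of them. Player 1 can return to $a$ as long as Player 2 has followed $\tau$, and go to $c$ otherwise. This is admissible by Lemma 2.

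### 4.1 Sensible strategies and threats

Until Section 4.4, fix for each player $j$ a *reference strategy* $\sigma_j^*$ that is optimal at every history. Lemma 17 will supply suitable ones.

**Definition 10.** A strategy $\sigma$ of Player $j$ is *sensible from $h$* if every history $g$ compatible with $\sigma$ from $h$ satisfies
$$\mathrm{cVal}(g,\sigma)>\mathrm{aVal}(g)\qquad\text{or}\qquad\mathrm{aVal}(g,\sigma)=\mathrm{aVal}(g)=\mathrm{cVal}(g,\sigma_j^*).\tag{$*$}$$

Either alternative gives $\mathrm{cVal}(g,\sigma)\ge\mathrm{aVal}(g)$. The reference strategy is sensible from every history.

**Lemma 11.** *Let $S$ be a tree with root $h$. Suppose that $\sigma$ agrees with $\sigma_j^*$ on $S$, and is sensible from every exit of $S$ compatible with it from $h$. Then $\sigma$ is sensible from $h$.*

*Proof.* We need only check $(*)$ at a compatible node $g\in S$ with $\mathrm{cVal}(g,\sigma)\le x$, where $x=\mathrm{aVal}(g)$. From $g$, all outcomes of $\sigma$ pay at most $x$, and all outcomes of $\sigma_j^*$ pay at least $x$. Those that stay in $S$ are common to both strategies, so they pay exactly $x$.

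At a compatible exit $e$ extending $g$, we have $\mathrm{aVal}(e)\ge x\ge\mathrm{cVal}(e,\sigma)$. So the second alternative of $(*)$ holds at $e$, and both strategies pay exactly $x$ from $e$. Hence both always pay $x$ from $g$, which gives $(*)$ at $g$. ∎

Let $U$ be the finite set of vectors $u=(u_j)_{j\in P}$ with each $u_j$ in the range of $p_j$, ordered componentwise. We think of $u_j$ as the payoff Player $j$ hopes for.

**Definition 12.** Let $R_j(h,u)$ be the set of strategies $\sigma$ of Player $j$ that are sensible from $h$ and satisfy
$$\mathrm{cVal}_j(h,\sigma)\ge\min\{u_j,\mathrm{cVal}_j(h)\}.$$
A *threat* against $i$ at $(h,u)$ is a profile in $\prod_{j\ne i}R_j(h,u)$. The *threat value* $t_i(h,u)$ is the minimum, over all such threats, of the payoff of Player $i$'s best reply from $h$. A threat attaining it is a *best threat*.

The sets $R_j(h,u)$ are non-empty. Take a strategy $\sigma$ attaining $\mathrm{cVal}_j(h)$, and switch to $\sigma_j^*$ at each minimal compatible $g$ with $\mathrm{cVal}(g,\sigma)\le\mathrm{aVal}(g)$. This lowers no cooperative value up to the switching points, so the result lies in $R_j(h,u)$.

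Directly from the definition, $t_i(h,u)$ is non-decreasing in $u$, does not depend on $u_i$, and satisfies
$$\mathrm{aVal}_i(h)\le t_i(h,u)\le\mathrm{cVal}_i(h).$$
We write $t(h,u)\in U$ for the vector of threat values.

**Lemma 13.** *Let $h$ belong to Player $k$, and let $u\in U$.*

1. *Some child $h'$ satisfies $t_k(h',u)\ge t_k(h,u)$.*
2. *Let $h'$ be a child with $\mathrm{cVal}_k(h')\ge u_k$. Suppose that $u_k>\mathrm{aVal}_k(h)$, or that $\sigma_k^*$ chooses $h'$. Then $t_i(h',u)\ge t_i(h,u)$ for all $i\ne k$.*

*Proof.* For $j\ne k$, choosing a member of $R_j(g,u)$ for every child $g$ of $h$ yields a member of $R_j(h,u)$. It is sensible by Lemma 11 with $S=\{h\}$, and cooperative values at $h$ are maxima over the children. Combining best threats against $k$ at all children proves (1).

For (2), start with a best threat against $i$ at $(h',u)$. Extend the strategies of the players $j\notin\{i,k\}$ to the other children as above, and let $k$ move from $h$ to $h'$. Her cooperative value at $h$ is at least $u_k$. Her strategy is sensible from $h$, by the first alternative of $(*)$ if $u_k>\mathrm{aVal}_k(h)$, and by Lemma 11 otherwise. We obtain a threat at $(h,u)$ that holds $i$ to $t_i(h',u)$. ∎

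### 4.2 Satisfying all players at once

This subsection overcomes the lack of determinacy seen in Example 9. Fix a pruned tree $T$, a set $J\subseteq P$, and Borel sets of outcomes $A_j$ for $j\in J$. A history is *$j$-live* if it is a prefix of an outcome in $A_j$.

**Definition 14.** A *trap* for $i\in J$ is a tree $S\subseteq T$, with any root, such that:

- a node of $S$ belonging to $i$ has all its children from $T$ in $S$, and every other node of $S$ has exactly one child in $S$;
- no branch of $S$ lies in $A_i$;
- for all $j\in J\setminus\{i\}$ and $s\in S$, some outcome in $A_j$ through $s$ is a branch of $S$, or leaves $S$ at a node not belonging to $j$.

In a trap, Player $i$ certainly loses while every other player in $J$ keeps a chance of winning.

**Lemma 15.** *Suppose that*

- *(a) every node of $T$ is $j$-live for all $j\in J$;*
- *(b) if a node of $T$ belongs to $k\in J$, each of its $k$-live children is $j$-live for all $j\in J$;*
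- *(c) there is no trap for any $i\in J$.*

*Then some branch of $T$ lies in $A_j$ for all $j\in J$.*

*Proof.* For $k\in J$, a *$k$-fork* is a node of $T$ that belongs to $k$ and has at least two $k$-live children, not necessarily in $T$. The hypotheses pass to cones. We may thus assume that the $k$-forks are dense for $k$ in some set $B\subseteq J$, and absent for all other $k$.

Let $i,j\in J$ be distinct. A branch $\pi$ of $T$ *serves $j$ against $i$* if $\pi\in A_j$, or if infinitely many nodes $h$ of $\pi$ have the following property:

> $h$ does not belong to $j$, and it has a $j$-live child off $\pi$; if $h$ belongs to $i$, that child lies outside $T$.

We call $\pi$ *$i$-fair* if it serves every $j\in B\setminus\{i\}$ against $i$. By (b), we have:

**(F)** A branch with infinitely many $k$-forks serves $j$ against $i$ whenever $k\notin\{i,j\}$.

**Claim.** *For each $i\in J$ there is a partial function $f_i$, assigning a child in $T$ to some of the $i$-forks, with the following property. If a branch of $T$ obeys $f_i$, and is $i$-fair or meets the domain of $f_i$ infinitely often, then it lies in $A_i$.*

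*Proof of the claim.* Consider the following game between Prover and Challenger, starting at the root $g_0$ of $T$. In round $m$, Prover proposes an $i$-fair branch $\pi_m$ through $g_m$, and loses if there is none. Challenger may accept, and the result is then $\pi_m$. Otherwise he selects a node of $\pi_m$ that extends $g_m$ and belongs to $i$, and names a child $g_{m+1}\in T$ of it that is off $\pi_m$. If he never accepts, the result is the limit of the $g_m$. Challenger wins if the result lies in $A_i$.

On plays that never stop, the result depends continuously on the moves. So the game is Borel, and hence determined.

Suppose that Prover has a winning strategy. Let $S$ consist of the histories $s$ that extend $g_m$ and lie on $\pi_m$, for some play $g_0,\pi_0,\dots,g_m,\pi_m$ following this strategy. That play is determined by $s$, since each $g_{l+1}$ is the first prefix of $s$ off $\pi_l$. It follows that $S$ is a tree satisfying the first condition for a trap for $i$. Every branch of $S$ is the result of a play won by Prover, which gives the second condition.

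For the third, take $s$ and $\pi_m$ as above, and $j\in J\setminus\{i\}$.

- If $j\in B$, then $\pi_m$ serves $j$ against $i$. So either $\pi_m\in A_j$, or some node of $\pi_m$ beyond $s$, not belonging to $j$, has a $j$-live child outside $S$.
- If $j\notin B$, take any outcome in $A_j$ through $s$. It cannot leave $S$ at a node of $j$, since by (a) that node would be a $j$-fork.

Thus $S$ is a trap, contradicting (c). So Challenger has a winning strategy $\Gamma$.

We define $f_i$ by induction on length. At the same time, we label each node $h$ obeying $f_i$ with a play $q(h)=(g_0,\pi_0,\dots,g_m)$ that follows $\Gamma$ and ends in a prefix of $h$. The root has label $(g_0)$. Suppose that, after $q(h)$, there is a legal proposal $\pi$ which $\Gamma$ answers by naming a child $g$ of $h$. Then we choose one such $\pi$, and put $f_i(h)=g$ and $q(g)=(q(h),\pi,g)$. In this case $h$ belongs to $i$ and has two children in $T$, so it is an $i$-fork. If there is no such proposal, $f_i(h)$ is undefined and the children of $h$ in $T$ inherit its label.

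Let $\rho$ be a branch obeying $f_i$. If it meets the domain of $f_i$ infinitely often, it is the result of an infinite play following $\Gamma$, so $\rho\in A_i$. Otherwise it has a last label $q=(g_0,\dots,g_m)$, and no node of $\rho$ from $g_m$ onwards is in the domain. If $\rho$ is $i$-fair, it is a legal proposal after $q$. A refusal by $\Gamma$ would put one of those nodes in the domain. So $\Gamma$ accepts, and $\rho\in A_i$. This proves the claim.

The domains of the $f_i$ are disjoint, so the nodes obeying all of them form a pruned tree. Choose a cone $Q$ of this tree in which, for each $k\in J$, the set of $k$-forks and the domain of $f_k$ are each dense or absent. Let $B'\subseteq B$ be the set of players whose forks are dense in $Q$. By the claim, *every $i$-fair branch of $Q$ lies in $A_i$*.

If $|B'|\ge3$, take a branch of $Q$ with infinitely many forks of each player in $B'$. By (F) it is $i$-fair for every $i\in J$, and we are done.

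Assume now that $|B'|\le2$. It suffices to find a branch $\pi$ of $Q$ lying in $A_k$ for all $k\in B'$, because such a branch is $i$-fair for every $i\in J\setminus B'$. To see this, let $j\in B\setminus\{i\}$ with $\pi\notin A_j$, so that $j\notin B'$. By (a), outcomes in $A_j$ leave $\pi$ at infinitely many nodes of $Q$. None of these nodes belongs to $j$, as $Q$ has no $j$-forks. If one belongs to $i$, the child off $\pi$ is outside $T$, as $Q$ has no $i$-forks. So $\pi$ serves $j$ against $i$.

*Case 1: the domain of some $f_l$ is dense in $Q$.* Then $l\in B'$. A branch meeting this domain infinitely often lies in $A_l$ and has infinitely many $l$-forks. By (F) it is $k$-fair for every $k\ne l$, so it lies in $A_k$ as well.

*Case 2: all the domains are absent from $Q$.* Then $Q$ is a cone of $T$, so $B'=B$. If $B$ is empty, any branch will do. If $B=\{k\}$, every branch is $k$-fair.

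Let $B=\{k,l\}$. A branch of $Q$ in $A_l$ is $k$-fair and hence in $A_k$, and symmetrically. It therefore suffices to find a branch that is $k$-fair or $l$-fair, and we may assume that no branch of $Q$ lies in $A_l$. By (a), the nodes with an $l$-live child outside $T$ are then dense in $Q$. Take a branch containing infinitely many of them. If infinitely many of these do not belong to $l$, the branch is $k$-fair. Otherwise infinitely many belong to $l$. Their $l$-live children are $k$-live by (b), so the branch is $l$-fair. ∎

### 4.3 Constructing the equilibrium

**Proposition 16.** *For any choice of reference strategies, there is a Nash equilibrium all of whose strategies are sensible from $v_0$.*

*Proof.* Call $(h,u)$ *sound* if $u\le t(h,u)$. The pair $(v_0,\min U)$ is sound. Let $(h,u)$ be sound, with $h$ belonging to $k$. A *step* leads from $(h,u)$ to a sound pair $(h',u')$ such that:

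- (S1) $h'$ is a child of $h$, and $u'\ge u$;
- (S2) $u_k'\ge t_k(g,u)$ for every child $g$ of $h$;
- (S3) $u_k'>\mathrm{aVal}_k(h)$, or $\sigma_k^*$ chooses $h'$.

*A step is always possible.* Let $x$ be the maximum of $t_k(g,u)$ over the children $g$. By Lemma 13(1), $x\ge t_k(h,u)\ge\max\{u_k,\mathrm{aVal}_k(h)\}$. Obtain $u'$ from $u$ by replacing $u_k$ with $x$. If $x>\mathrm{aVal}_k(h)$, let $h'$ attain the maximum. Otherwise let $h'$ be the choice of $\sigma_k^*$, which attains the maximum because $\mathrm{aVal}_k(h')=x$. In both cases $\mathrm{cVal}_k(h')\ge t_k(h',u')=u_k'$. For $i\ne k$, Lemma 13(2) gives $t_i(h',u')\ge t_i(h,u')\ge u_i'$. So $(h',u')$ is sound.

*Stabilising the vector.* Among the pairs reachable from $(v_0,\min U)$ in at least one step, choose $(h_0,u)$ with $u$ maximal. All further steps keep $u$ unchanged. Let $T$ be the pruned tree, with root $h_0$, of the histories they reach. For $h\in T$ belonging to $k$, we have:

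- (T1) $t(h,u)=u$;
- (T2) if $\mathrm{aVal}_k(h)=u_k$, the only child of $h$ in $T$ is the choice of $\sigma_k^*$;
- (T3) if $\mathrm{aVal}_k(h)<u_k$, every child $g\notin T$ has $t_k(g,u)<u_k$.

For (T1), the pair $(h,t(h,u))$ is sound by monotonicity, and the step into $(h,u)$ could have led to it instead. Maximality of $u$ gives equality. Property (T2) follows from (S3). For (T3), condition (S2) gives $t_k(g,u)\le u_k$. In case of equality, Lemma 13(2) makes $(g,u)$ sound, and so $g\in T$.

By (T1), $\mathrm{aVal}_j\le u_j$ on $T$. By (T2), equality persists once it holds. Replacing $T$ by a cone and $h_0$ by its root, we may assume that there is a set $J$ of players such that, throughout $T$,
$$\mathrm{aVal}_j<u_j\ \text{ for } j\in J,\qquad \mathrm{aVal}_j=u_j\ \text{ for } j\notin J.$$
A player $j\notin J$ follows $\sigma_j^*$ in $T$, so she receives at least $u_j$ on every branch.

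*Finding the outcome.* We apply Lemma 15 with $A_j=\{\rho\mid p_j(\rho)\ge u_j\}$. Since $t_j\le\mathrm{cVal}_j$, hypothesis (a) follows from (T1), and (b) follows from (T1) and Lemma 13(2).

For (c), suppose that $S$ is a trap for $i\in J$ with root $g$. Let the players other than $i$ follow $S$. At an exit $e$ taken by $i$, they switch to a best threat against $i$ at $(e,u)$. At any other exit $e$, each $j\ne i$ switches to a member of $R_j(e,u)$.

This profile is a threat at $(g,u)$:

- For $j\in J\setminus\{i\}$, the third condition for traps gives a cooperative value of at least $u_j>\mathrm{aVal}_j(s)$ at every $s\in S$. Here we use that members of $R_j(e,u)$ have cooperative value at least $u_j$ at a $j$-live exit $e$.
- For $j\notin J$, the strategy is sensible from $g$ by Lemma 11. Its cooperative value at $g$ is therefore at least $\mathrm{aVal}_j(g)=u_j$.

Against this threat, Player $i$ receives less than $u_i$. Indeed, no branch of $S$ is in $A_i$, and every exit she can take is outside $T$, so that (T3) applies. This contradicts $t_i(g,u)=u_i$, and (c) holds.

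We obtain a branch $\rho$ of $T$ with $p_j(\rho)\ge u_j$ for all $j\in P$.

*The profile.* The prefixes $h$ of $\rho$ carry vectors $u^h\le u$ such that the pairs $(h,u^h)$ form an infinite sequence of steps. Let everybody follow $\rho$. If Player $k$ first leaves $\rho$ at $h$ for the child $g$, the others switch to a best threat against her at $(g,u^h)$, and she switches to $\sigma_k^*$. By (S2), no deviation gives her more than $u_k\le p_k(\rho)$. So this profile is a Nash equilibrium.

It remains to check $(*)$ for each player $j$ at the prefixes $h$ of $\rho$. If $\mathrm{aVal}_j(h)<p_j(\rho)$, the first alternative holds. Let $S$ be the set of the remaining prefixes. If $h\in S$ belongs to $j$, then $\mathrm{aVal}_j(h)\ge u_j$, so by (S3) the next move is that of $\sigma_j^*$. Whoever owns $h\in S$, the next move thus does not decrease $\mathrm{aVal}_j$, and the next prefix is in $S$ too. So $S$ is empty, or is a final segment of $\rho$ along which $j$ follows $\sigma_j^*$. Lemma 11 completes the proof. ∎

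### 4.4 Choosing the reference strategies

**Lemma 17.** *For every $n$, each player has a strategy $\sigma^*$, optimal at every history, with the following property. If $\mathrm{acVal}(h)>\mathrm{aVal}(h)$, and $h$ is non-critical or has length at most $n$, then $\mathrm{cVal}(h,\sigma^*)>\mathrm{aVal}(h)$.*

*Proof.* For each history $r$, fix a strategy $\tau^r$ that is optimal at $r$, and also admissible from $r$ if $r$ is non-critical. The strategy $\sigma^*$ keeps a marked prefix $r$, initially $v_0$, and plays $\tau^r$. It resets $r$ to the current history $h$ whenever

1. $h$ is not compatible with $\tau^r$ from $r$; or
2. $\mathrm{aVal}(h)>\mathrm{aVal}(r)$; or
3. $r$ is critical and $h$ is not.

After this update, we always have $\mathrm{aVal}(r)=\mathrm{aVal}(h)$.

Along an outcome compatible with $\sigma^*$ from $h$, no further reset of the first kind occurs, and the value never decreases. There are finitely many resets of the second kind, and at most one of the third kind for each value. So the outcome eventually follows a single $\tau^r$, and pays at least $\mathrm{aVal}(h)$. Thus $\sigma^*$ is optimal everywhere.

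Let $h$ be non-critical with $\mathrm{acVal}(h)>\mathrm{aVal}(h)$. Its marked prefix $r$ is non-critical, so Lemma 2 gives an outcome of $\tau^r$ through $h$ that pays more than $\mathrm{aVal}(h)$. If there is no later reset along this outcome, it is compatible with $\sigma^*$ from $h$. Otherwise the first such reset is of the second kind, and there $\sigma^*$ guarantees more than $\mathrm{aVal}(h)$. In both cases $\mathrm{cVal}(h,\sigma^*)>\mathrm{aVal}(h)$.

Finally, we treat the finitely many histories $h$ of length at most $n$ in turn. Suppose that $\mathrm{cVal}(h,\sigma^*)=\mathrm{aVal}(h)<\mathrm{acVal}(h)$. Choose an outcome $\pi$ that pays more than $\mathrm{aVal}(h)$ and is compatible from $h$ with a strategy optimal at $h$. From $h$ onwards, the values along $\pi$ are at least $\mathrm{aVal}(h)$. Change $\sigma^*$ so that it follows $\pi$ from $h$ for as long as the value equals $\mathrm{aVal}(h)$.

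On this segment the new strategy guarantees $\mathrm{aVal}(h)$ and can yield more. Since the old one always paid exactly $\mathrm{aVal}(h)$ from $h$, neither of its two values decreases at any history. So the change repairs $h$ and preserves everything obtained before. ∎

*Proof of Theorem 8.* Apply Proposition 16 with the reference strategies of Lemma 17. Let $h$ be a witness for $\sigma_i$. The first alternative of $(*)$ fails at $h$, so $\sigma_i$ is optimal at $h$ and $\mathrm{cVal}(h,\sigma_i^*)=\mathrm{aVal}(h)$. As $h$ is a witness, $\mathrm{acVal}(h)>\mathrm{aVal}(h)$. By Lemma 17, $h$ is critical and longer than $n$. This proves (2).

Suppose that $\sigma_i\prec\sigma'$ with $\sigma'$ admissible, and take the witness $h$ given by Lemma 2. Since $\sigma_i$ is optimal at $h$ and $\mathrm{cVal}(h,\sigma_i)\le\mathrm{aVal}(h,\sigma')$, the strategy $\sigma'$ is optimal at $h$. It has no witness and $h$ is compatible with it, so it is admissible from $h$. Then $h$ is not critical, contradicting (2). This proves (1). ∎

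The equilibria obtained for different $n$ cannot in general be arranged into chains. In the game of Theorem 6, condition (1) forces Player 2 to use some $\tau_m$, and so Player 1 must use one of the pairwise incomparable strategies $\mathsf r^k$.

### 4.5 Consequences

**Corollary 18.** *Suppose that, in a finite-valued Borel game, every dominated strategy is dominated by an admissible one. Then the game has a Nash equilibrium in admissible strategies. In particular, this holds for all games with Boolean Borel objectives.*

*Proof.* The first statement follows from Theorem 8(1). Boolean games satisfy the hypothesis by [2]. ∎

**Corollary 19.** *If each payoff value is taken on an $\omega$-regular set, the equilibrium of Theorem 8 can be chosen with finite memory, and can be computed.*

*Proof.* Encode strategies by sets of nodes in the regular tree of histories. Comparing the payoffs of two branches is expressible in monadic second-order logic. Hence so are the values, dominance, admissibility, witnesses, critical histories and Nash equilibria. For fixed $n$, the profiles as in Theorem 8 thus form a non-empty definable set. By Rabin's theorem [15], such a set has a regular element, which can be computed. ∎

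**Corollary 20.** *For every $\varepsilon>0$, every mean-payoff game on a finite graph has a profile in which no player can gain more than $\varepsilon$ by deviating, and no strategy is dominated by an admissible one.*

*Proof.* Here $p_i$ is the limit inferior of the average edge weight. The value $\mathrm{aVal}_i(h)$ depends only on the last vertex of $h$. Player $i$ can guarantee it, and the others can jointly hold her to it [8].

Choose a finite set $F$ containing all these values and all weights, with consecutive gaps of at most $\varepsilon$. Keep the payoffs lying in $F$, and round every other payoff to the midpoint of its gap. The rounded game is finite-valued Borel and has the same values $\mathrm{aVal}_i(h)$.

By [3, Theorem 11], whenever optimal strategies exist at every history, $\sigma$ is admissible exactly if each compatible history $h$ belonging to its player satisfies
$$\mathrm{cVal}(h,\sigma)>\mathrm{aVal}(h)\quad\text{or}\quad\mathrm{aVal}(h,\sigma)=\mathrm{cVal}(h,\sigma)=\mathrm{aVal}(h)=\mathrm{acVal}(h).$$
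This condition depends only on which outcomes pay less than, exactly, or more than $\mathrm{aVal}(h)$. So the two games have the same admissible strategies.

Apply Theorem 8 to the rounded game. Rounding changes payoffs by at most $\varepsilon/2$, so deviations gain at most $\varepsilon$ in the original game. Suppose that $\sigma_i\prec\sigma'$ there, with $\sigma'$ admissible. Rounding is monotone, so $\sigma_i\preceq\sigma'$ in the rounded game. The relation is strict, because $\sigma'$ is admissible and $\sigma_i$ is not. This contradicts Theorem 8(1). ∎

## 5 Conclusions and outlook

For a single player, maximal chains supply the maximal elements that quantitative dominance lacks. For several players, they can be incompatible with Nash equilibrium. The weaker demand of discarding exactly those strategies that an admissible strategy dominates is compatible with equilibrium in every finite-valued Borel game.

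We leave three questions open. What is the complexity of deciding whether a generalised safety/reachability game has an equilibrium of maximal chains? Does Corollary 20 hold with $\varepsilon=0$? For Boolean objectives, can the equilibrium of Corollary 18 be made subgame perfect, or be chosen to survive iterated elimination of dominated strategies?

## References

1. N. Basset, I. Jecker, A. Pauly, J.-F. Raskin, M. Van den Bogaard. Beyond admissibility: Dominance between chains of strategies. *CSL 2018*. arXiv:1805.11608.
2. D. Berwanger. Admissibility in infinite games. *STACS 2007*.
3. R. Brenguier, G. A. Pérez, J.-F. Raskin, O. Sankur. Admissibility in quantitative graph games. *FSTTCS 2016*. arXiv:1611.08677.
4. R. Brenguier, J.-F. Raskin, O. Sankur. Assume-admissible synthesis. *Acta Informatica* 54, 2017.
5. R. Brenguier, J.-F. Raskin, M. Sassolas. The complexity of admissibility in omega-regular games. *CSL-LICS 2014*.
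6. L. Brice, J.-F. Raskin, M. Van den Bogaard. Subgame-perfect equilibria in mean-payoff games. *CONCUR 2021*.
7. K. Chatterjee, F. Horn, C. Löding. Obliging games. *CONCUR 2010*.
8. A. Ehrenfeucht, J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory* 8, 1979.
9. J. Flesch, A. Predtetchinski. A characterization of subgame-perfect equilibrium plays in Borel games of perfect information. *Mathematics of Operations Research* 42, 2017.
10. A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
11. M. A. Khan, A. P. Pedersen, M. B. Stinchcombe. All games have equilibria. arXiv:2607.15452, 2026.
12. S. Le Roux. Infinite sequential Nash equilibrium. *Logical Methods in Computer Science* 9, 2013.
13. D. A. Martin. Borel determinacy. *Annals of Mathematics* 102, 1975.
14. J.-F. Mertens. Repeated games. *Proceedings of the International Congress of Mathematicians*, Berkeley, 1986.
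15. M. O. Rabin. *Automata on Infinite Objects and Church's Problem*. American Mathematical Society, 1972.
16. R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4, 1975.
17. L. K. Simon, M. B. Stinchcombe. Equilibrium refinement for infinite normal-form games. *Econometrica* 63, 1995.
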